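# A Short Proof of Convergence for Consensus-Ordered Voting

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Guo, Li, and Wei introduced a voting algorithm that decides issues in decreasing order of consensus and halves the weight of each voter who opposes a decision. Their main theorem says that if at least two voters are always right and the rest guess, the algorithm gets every issue right in the limit of many issues. Their proof uses three lemmas, a strong induction, and Hoeffding's inequality. We give a two-paragraph proof that examines the algorithm's first mistake and computes one expectation. It needs no lemmas, and its only tool is Markov's inequality. It also gives an explicit, exponentially decaying bound on the failure probability, and it extends to any number of alternatives and to unequal competencies among the fallible voters.

## 2 Introduction

A group that votes on many issues can use its voting record to decide whose opinions to trust. When the correct answers are never revealed, voters have to be graded against the group's own decisions. This creates a risk: a wrong decision penalizes the best voters, which can lead to more wrong decisions. Guo et al. [1] address this risk by deciding the least contested issues first. They prove that a minority of perfect voters then prevails over any fixed number of random guessers [1, Theorem 5]. We ask:

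*What is the least we need to know about a run of this algorithm to show that it makes no mistakes?*

It suffices to look at the moment of the first mistake. Such a mistake forces a certain sum, which depends only on the voters' errors, to be large. The mean of that sum can be computed exactly and tends to zero. We state the theorem in Section 6.1 and give its complete proof in Section 9.1.

## 3 Related Work

Estimating competencies and answers together has a long history. Dawid and Skene do so with the EM algorithm [2], and Baharad et al. apply maximum likelihood to voting on multiple issues [3]. Gao and Zhou prove error rates for a projected EM algorithm and consider populations of perfect workers and guessers [4]. Li and Yu analyze the one-step version of an iterative weighted majority vote [5]. Bonald and Combes study when competencies are identifiable and estimate them from correlations between workers [6]. These results concern other algorithms, and the only earlier proof we know of the present theorem is the one in [1].

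We keep two ideas from that proof: comparing the guessers' total weight with the number of perfect voters, and counting the questions on which a guesser alone is wrong (denoted $w_1$ in [1, Section 11.5]). Using total weight as a potential is familiar from Littlestone and Warmuth's analysis of weighted majority with revealed answers [7]. Applying Markov's inequality to an exponential moment is the usual first step of a Chernoff bound [8]. Our contribution is to apply these ideas at the first mistake, where they yield the theorem directly.

## 4 Model

We use the setting of [1, Section 6.2]:

- There is a fixed set $N$ of $n$ voters.
- Questions are numbered $1,2,\ldots$. Each has two alternatives, exactly one of which is correct.
- Voter $i$ answers correctly with probability $p_i^*$, independently across voters and questions.
- A set $S$ of $s\ge 2$ *perfect voters* has $p_i^*=1$. The other $n-s$ voters are *guessers*, with $p_i^*=1/2$.
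- The algorithm sees the responses, but neither $S$ nor the correct answers.

Guo et al. also assume $s<n/2$, which we will not need.

## 5 The Algorithm

The *consensus* $c_j$ of question $j$ is the number of votes for its most popular alternative. On questions $1,\ldots,m$, the algorithm of [1] with the **1/2-penalization** rule works as follows:

1. Give each voter $i$ the weight $p_i=1$.
2. Sort the questions by decreasing consensus.
3. Take the next question and output an alternative whose supporters have the largest total weight.
4. Halve the weight of everyone who voted against that output. Return to step 3 if questions remain.

Ties in steps 2 and 3 may be broken in any way. We call this execution *run $m$*, and each run starts afresh. A *mistake* is an output that differs from the correct answer.

## 6 Theoretical Analysis

We first state the convergence theorem, then compare the two proofs and consider other populations. The proofs appear in the appendix.

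### 6.1 Convergence of the Algorithm

**Theorem 1.** *In the model of Section 4, for every $m\ge1$,*

$$P(\text{some run } m'\ge m \text{ makes a mistake})\;\le\;\frac{n-s}{s}\left(1-\frac{1}{2^{\,n-s+1}}\right)^{m}.$$

*In particular, with probability 1, run $m$ answers all $m$ questions correctly for every sufficiently large $m$.*

This contains Theorem 5 of [1], whether convergence is read in probability or almost surely, and whether it refers to all answers or to the proportion of correct answers. It also shows that $2^{n-s+1}\ln\frac{n-s}{s\delta}$ questions suffice for failure probability at most $\delta$. We do not claim that this number is optimal.

The idea is that it takes at least two voters to outvote two perfect voters. The first mistake must therefore come after every question with a lone dissenter, and by then those questions have used up the guessers' weight.

### 6.2 Comparison with the Original Proof

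The proof in [1] divides the run into two phases at consensus $n-s$ and has four steps:

1. Hoeffding's inequality gives a binomial tail estimate (their Lemma 2).
2. This estimate shows that the consensus classes grow without bound (their Lemma 3).
3. A strong induction shows that the first phase has no mistakes (their Lemma 4).
4. The tail estimate is applied again, to a binomial variable whose number of trials is itself random, to put each guesser's weight below $s/(n-s)$ before the second phase.

Looking at the first mistake removes the two phases and their separate correctness arguments. Taking the mean of a bound on the total weight removes the tail estimates, the consensus class sizes, the random number of trials, and the threshold for each guesser. The almost sure statement needs no further estimate, because this bound can only decrease as questions are added.

### 6.3 Other Populations

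The argument uses neither the fairness of the guessers' coins nor the restriction to two alternatives. It also covers the other penalization rule of [1], which replaces $p_i$ by $\max(p_i-t,0)$ for a fixed $t\in(0,1)$.

**Theorem 2.** *Suppose each question has $k\ge2$ alternatives, $s\ge2$ voters are perfect, and every other voter $x$ has an arbitrary competency $p_x^*\in(0,1)$. Let $q_x=(1-p_x^*)\prod_{y\ne x}p_y^*>0$. Under the subtractive rule with parameter $t$, or the 1/2-penalization rule with $t=1/2$,*

$$P(\text{some run } m'\ge m \text{ makes a mistake})\;\le\;\frac1s\sum_{x\notin S}(1-tq_x)^m .$$

The standing assumption $s\ge2$ cannot be dropped, even by changing the algorithm. This is an elementary failure of identifiability, of the kind discussed in [6].

**Proposition 3.** *Suppose there are two alternatives, one perfect voter, and $n-1\ge1$ guessers. Choose the perfect voter and the correct answers uniformly and independently. Then any algorithm answers at least $4m/5$ of the $m$ questions correctly with probability at most $1/n+o(1)$ as $m\to\infty$.*

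## 7 Conclusion

The convergence theorem of Guo et al. follows from one observation about the first mistake and one expectation. The same argument supplies a failure bound and covers both of their penalization rules. It relies on the best voters keeping their full weight until the algorithm errs, so populations whose best voters are only nearly perfect are a natural next case. We have not analyzed the beta-binomial rule of [1].

## 9 Appendix

### 9.1 Proof of Theorem 1

*Proof.* Let $L_x(m)$ count the questions among $1,\ldots,m$ on which voter $x$ alone is wrong, and put
$$W_m=\sum_{x\notin S}2^{-L_x(m)}.$$
Suppose run $m$ makes a mistake, and consider the weights just before its first one. So far, voters have been penalized exactly when they were wrong, so every perfect voter has weight 1. The wrong side wins, so it has weight at least $s\ge2$, and hence at least two members. The correct side contains $S$, so it also has at least two members, and the consensus is at most $n-2$. Thus every question with exactly one wrong voter, having consensus $n-1$, has already been processed. Each guesser $x$ therefore has weight at most $2^{-L_x(m)}$. Since the wrong side consists of guessers, $W_m\ge s$.

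Each question independently multiplies $2^{-L_x}$ by $1/2$ with probability $2^{-(n-s)}$ and otherwise leaves it unchanged. So $W_m$ is nonincreasing in $m$, and $E[W_m]=(n-s)(1-2^{-(n-s+1)})^m$. A mistake in any run $m'\ge m$ gives $W_m\ge W_{m'}\ge s$, and by Markov's inequality
$$P(W_m\ge s)\le\frac{n-s}{s}\left(1-\frac1{2^{\,n-s+1}}\right)^m .$$
This is the stated bound. Letting $m\to\infty$ shows that the probability that infinitely many runs make a mistake is 0. □

### 9.2 Proof of Theorem 2

*Proof.* Under either rule, weights stay in $[0,1]$, and a penalty turns a weight $p$ into at most $(1-t)p$. Define $L_x(m)$ as above and put $W_m=\sum_{x\notin S}(1-t)^{L_x(m)}$.

At the first mistake of run $m$, the perfect voters still have weight 1. The winning wrong alternative thus has weight at least $s$, and so at least two supporters. The correct alternative also has at least two, so no alternative has more than $n-2$. All questions with exactly one wrong voter have therefore been processed, and decided correctly. Hence each $x\notin S$ has weight at most $(1-t)^{L_x(m)}$, and $W_m\ge s$.

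On each question, $x$ alone is wrong with probability $q_x$, so $E[W_m]=\sum_{x\notin S}(1-tq_x)^m$. Since $W_m$ is nonincreasing, a mistake in any run $m'\ge m$ implies $W_m\ge s$. Markov's inequality gives the bound. □

### 9.3 Proof of Proposition 3

*Proof.* Let $I$ be the perfect voter. Given $I$, the $n$ response vectors are independent and uniform on $\{0,1\}^m$. The responses and the algorithm's output are therefore jointly independent of $I$. By the weak law of large numbers, with probability $1-o(1)$ every two response vectors differ in more than $2m/5$ places. In that case, at most one voter's responses are within Hamming distance $m/5$ of the output. The correct answers are the responses of $I$, so success requires $I$ to be that voter, which has conditional probability at most $1/n$. □
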